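\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PX}{\mathbf{P}_X}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{An elementary convergence proof for deep learning\\ predictors of path-dependent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Zheng and Han that truncated least squares ReLU networks converge in $L_2$ to the optimal predictors of fractional Brownian motion and of related processes. We round the output of a network, count the rounded outputs by linear algebra, and apply a union bound. The proof needs no approximation theory for smooth functions, no pseudo-dimension or packing theorem, and no result from real algebraic geometry. It applies to the original estimators, with unrestricted weights and unbounded observations. For Gaussian processes it gives the stated rate with one logarithm to spare. For other processes, including the fractional Cox--Ingersoll--Ross process, the predicted value only has to be square integrable.
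\end{abstract}

\section{Introduction}

Many systems are modeled by stochastic processes whose future depends on the whole past. The basic example is the fractional Brownian motion (fBm) of \citet{MV68}, which is used, for instance, to describe rough volatility (see \citealp{GJR18}). When the past is observed continuously, \citet{GN96} found the optimal predictor of the fBm, and \citet{FKZ13} treated the fractional Ornstein--Uhlenbeck (fOU) and fractional Cox--Ingersoll--Ross (fCIR) processes.

We are concerned with discrete observations. Given an observed process $(V_t)$ and a target process $(W_t)$, the quantity to be computed is
\[
\E\left[W_T\mid V_{t_1},\dots,V_{t_N}\right],\qquad 0<t_1<\dots<t_N=s<T.
\]
\citet{ZH24} proposed to simulate $n$ independent paths, fit a deep ReLU network by least squares, and truncate it at the level $c\log n$. Their main result is that the expected $L_2$ error tends to zero. They state it first for an arbitrary Gaussian vector, and then for the fBm, its Wiener integrals, linear equations driven by it, and the fCIR process.

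Their argument places the regression function in a hierarchical composition model and invokes Theorem~1 of \citet{KL21}. That theorem rests on a long construction of networks that imitate piecewise Taylor polynomials, together with empirical process theory. It also assumes that the observations have bounded support, so a further argument is needed before it applies to a nondegenerate Gaussian vector. For the fCIR process, Zheng and Han add a second construction, which approximates indicators of regions with smooth boundaries.

The closest alternative is the standard route to consistency for networks with unrestricted weights. The bound of \citet{W68} on sign patterns of polynomials gives a growth function bound, and hence the pseudo-dimension bound of \citet{BHLM19}. The packing theorem of \citet{H92} turns this into covering numbers, which enter a uniform deviation inequality from \citet{GKKW02}. \citet{LWWZ21} carried this out for convolutional networks on compact domains, and the route can be adapted to the present problem. Other estimators have also been studied. \citet{DK22} proved universal consistency for a gradient descent estimator, and \citet{NWNG26} obtained rates under unbounded designs for local averages implemented by networks.

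Our purpose is to replace these chains of theorems by one direct argument. After its output is rounded to a grid, a class of networks takes finitely many values on a sample. We count these values by the critical points of a polynomial, and we count the critical points by the dimension of a space of monomials. A union bound then controls the error. In the Gaussian case nothing has to be approximated, since the regression function is itself a network of width two. In the general case density in $L_2$ is enough, and the regression function is never computed.

The individual devices have precedents. Fixing activation patterns layer by layer is due to \citet{BMM98} and \citet{BHLM19}. Perturbing a polynomial by high even powers, so that its critical equations reduce monomials, comes from the critical point method (see \citealp[Chapter~12]{BPR06}), and \citet{RBG01} counted zero patterns by a dimension argument. Rounding and truncation are standard (see \citealp{AB99,GKKW02}). The exchange of two samples goes back to \citet{VC71}, and we keep a negative quadratic term as in \citet{LRS15}. The density argument is that of \citet{C89} and \citet{H91}, and a shallow network is laid out in depth as in \citet{H19}. What we contribute is their combination into a short proof that uses only calculus, linear algebra and basic probability.

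Section~\ref{sec:2} fixes the notation and the estimator. Section~\ref{sec:3} contains the main results, Theorems~\ref{thm:gauss} and~\ref{thm:general}, and applies them to the four families of processes. Section~\ref{sec:4} concludes. The counting lemma is proved in Appendix~\ref{app}.

\section{Processes, regression functions and networks}
\label{sec:2}

\subsection{Fractional Brownian motion}

For $H\in(0,1)$, we write $(B^H_t)$ for the fBm, that is, the centered Gaussian process with $\E[B_t^HB_v^H]=\frac12(t^{2H}+v^{2H}-|t-v|^{2H})$. A Wiener integral $\int_0^tf(v)\,\dd B_v^H$ of a deterministic function is an $L_2$ limit of linear combinations of values of $B^H$. Hence any finitely many such integrals are jointly Gaussian, and this is the only property that we use. Whenever we write such an integral, we assume that it is defined. This holds for bounded measurable $f$ if $H\ge1/2$, and for Lipschitz $f$ for every $H$.

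\subsection{Regression functions}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\R^d\times\R$, with $\E Y^2<\infty$, and let $m(x)=\E[Y\mid X=x]$. In the prediction problem, $d=N$, $X=(V_{t_1},\dots,V_{t_N})$ and $Y=W_T$. For a random variable $U$, put $\|U\|=(\E U^2)^{1/2}$. Every fixed $g\in L_2(\PX)$ satisfies
\begin{equation}\label{eq:pyth}
\|g(X)-Y\|^2=\|g(X)-m(X)\|^2+\|Y-m(X)\|^2 .
\end{equation}
Since $X$ is independent of the sample, the expected $L_2$ error of an estimator $m_n$ is
\[
\E\int|m_n(x)-m(x)|^2\,\PX(\dd x)=\|m_n(X)-m(X)\|^2 .
\]

\subsection{The least squares network estimator}

Let $\sigma(u)=\max\{u,0\}$ act coordinatewise. For $L,r\ge2$, the class $\Y(L,r)$ consists of the functions
\[
y^\theta=\Gamma_L\circ\sigma\circ\Gamma_{L-1}\circ\dots\circ\sigma\circ\Gamma_1:\R^d\to\R,
\]
where the $\Gamma_l$ are affine and each of the $L-1$ hidden layers has $r$ neurons. The coefficients form an arbitrary vector $\theta\in\R^q$, where
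\[
q=r(d+1)+(L-2)r(r+1)+r+1\le(d+2)Lr^2 .
\]
We consider any estimator $\tilde m_n\in\Y(L_n,r_n)$, jointly measurable in the data and in $x$, such that
\begin{equation}\label{eq:erm}
\frac1n\sum_{i=1}^n|\tilde m_n(X_i)-Y_i|^2\le\inf_{g\in\Y(L_n,r_n)}\frac1n\sum_{i=1}^n|g(X_i)-Y_i|^2+\varepsilon_n
\end{equation}
for a number $\varepsilon_n\ge0$. Exact minimizers correspond to $\varepsilon_n=0$. Let $T_\beta u$ be the point of $[-\beta,\beta]$ nearest to $u$. For a fixed $c>0$, the predictor is
\[
m_n=T_{c\log n}\,\tilde m_n .
\]
Our assumption on the size of the networks is
\begin{equation}\label{eq:size}
L_n,r_n\ge2\ \text{ for large } n,\qquad \delta_n:=\frac{(L_nr_n)^2(\log n)^3}{n}+\varepsilon_n\longrightarrow0 .
\end{equation}

\begin{remark}\label{rem:arch}
\citet{ZH24} use the deep and the wide architectures
\[
L_n=\lceil c_1n^\alpha\log n\rceil,\ r_n=\lceil c_2\rceil
\qquad\text{and}\qquad
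L_n=\lceil c_1\log n\rceil,\ r_n=\lceil c_2n^\alpha\rceil .
\]
Here $c_1,c_2$ are sufficiently large, and $\alpha=\max_{(p,K)\in\mathcal P}\frac{K}{2(2p+K)}\in(0,\frac12)$ for a set $\mathcal P\subset(0,\infty)\times\mathbb N$. For the fCIR process they add sufficiently large constants to $L_n$ and $r_n$. In all these cases $L_n\to\infty$ and $L_nr_n=O(n^\alpha\log n)$. Thus exact minimizers satisfy \eqref{eq:size}, with
\begin{equation}\label{eq:rate}
\delta_n=O\left((\log n)^5n^{2\alpha-1}\right)=O\Big((\log n)^5\max_{(p,K)\in\mathcal P}n^{-\frac{2p}{2p+K}}\Big).
\end{equation}
\end{remark}

\section{Main results}
\label{sec:3}

\subsection{Prediction of fractional Brownian motion and its integrals}

We begin with two lemmas that hold for every distribution of $X$. Given $n$ and $\beta>0$, define
\[
Q(u)=-\beta+\frac\beta n\sum_{k=-n}^{n-1}\one\{u>k\beta/n\}.
\]
This is $T_\beta u$ rounded up to a multiple of $\beta/n$, so $|Q(u)|\le\beta$ and $|Q(u)-T_\beta u|\le\beta/n$.

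\begin{lemma}\label{lem:count}
Fix $x_1,\dots,x_{2n}\in\R^d$. As $y$ ranges over $\Y(L,r)$, the vector $(Q(y(x_i)))_{i\le2n}$ takes at most $M=(9n^2Lr)^{qL}$ values.
\end{lemma}

The proof is in Appendix~\ref{app}. The second lemma turns this count into an error bound.

\begin{lemma}\label{lem:risk}
Let $\beta>0$ and $\tau=\|Y-T_\beta Y\|$, and let $M$ be as in Lemma~\ref{lem:count} for the class $\Y(L_n,r_n)$. There is an absolute constant $C_0$ such that, for every $g\in\Y(L_n,r_n)$,
\[
\|T_\beta\tilde m_n(X)-m(X)\|^2\le C_0\Big(\|g(X)-m(X)\|^2+\tau\|Y\|+\varepsilon_n+\frac{\beta^2\log M}{n}\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar m(x)=\E[T_\beta Y\mid X=x]$, chosen with $|\bar m|\le\beta$, and put
\[
\xi=T_\beta Y-\bar m(X),\qquad \mathcal H=\{Q\circ y-\bar m:y\in\Y(L_n,r_n)\},\qquad \hat h=Q\circ\tilde m_n-\bar m .
\]
Then $\E[\xi\mid X]=0$, and $\xi$ and all $h\in\mathcal H$ are bounded by $2\beta$ in absolute value. Take an independent second sample $(X_i',Y_i')_{i\le n}$, and define $\xi_i$ and $\xi_i'$ in the same way as $\xi$.

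We first bound the expected excess training error
\[
\Delta=\E\,\frac1n\sum_{i=1}^n\big(\hat h(X_i)^2-2\xi_i\hat h(X_i)\big)=\E\,\frac1n\sum_{i=1}^n\big(Q(\tilde m_n(X_i))-T_\beta Y_i\big)^2-\|\xi\|^2 .
\]
For real $a,b$ we have $(Q(a)-T_\beta b)^2\le(T_\beta a-T_\beta b)^2+4\beta^2/n\le(a-b)^2+4\beta^2/n$. The orthogonal projection $U\mapsto U-\E[U\mid X]$ sends $Y$ to $Y-m(X)$ and $T_\beta Y$ to $\xi$. Hence $\|Y-m(X)\|$ and $\|\xi\|$ are at most $\|Y\|$ and differ by at most $\tau$. Now \eqref{eq:erm} and \eqref{eq:pyth} give
\begin{equation}\label{eq:train}
\Delta\le\|g(X)-m(X)\|^2+2\tau\|Y\|+\varepsilon_n+4\beta^2/n .
\end{equation}

Next we compare the two samples. For $h\in\mathcal H$ and $e\in\{-1,1\}^n$, let
\[
S_e(h)=\sum_{i=1}^n\big(e_i(u_i'-u_i)-w_i\big),
\]
where
\[
u_i=2h(X_i)^2-6\xi_ih(X_i),\quad u_i'=2h(X_i')^2-6\xi_i'h(X_i'),\quad w_i=h(X_i)^2+h(X_i')^2 .
\]
Write $S$ for $S_e$ with $e=(1,\dots,1)$. Then
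\[
S(h)=\sum_{i=1}^n\big(h(X_i')^2-6\xi_i'h(X_i')\big)-3\sum_{i=1}^n\big(h(X_i)^2-2\xi_ih(X_i)\big).
\]
Since $\hat h$ is independent of the second sample, $\E S(\hat h)=n(\|\hat h(X)\|^2-3\Delta)$.

We have $|u_i|\le16\beta|h(X_i)|$ and $|u_i'|\le16\beta|h(X_i')|$, so $(u_i'-u_i)^2\le512\beta^2w_i$. With $\kappa=1/(256\beta^2)$, the inequality $\cosh t\le\exp(t^2/2)$ gives, for all data and all $h\in\mathcal H$,
\begin{equation}\label{eq:cosh}
2^{-n}\sum_e\exp(\kappa S_e(h))=\prod_{i=1}^n\cosh\big(\kappa(u_i'-u_i)\big)\exp(-\kappa w_i)\le1 .
\end{equation}
Exchanging $(X_i,Y_i)$ with $(X_i',Y_i')$ for all $i$ with $e_i=-1$ preserves the law of the data. It turns $S(\hat h)$ into $S_e(\hat h_e)$, where $\hat h_e\in\mathcal H$ is computed from the exchanged sample. For fixed data, Lemma~\ref{lem:count} says that $\mathcal H$ has at most $M$ restrictions to the points $X_i,X_i'$. Summing \eqref{eq:cosh} over these restrictions, we obtain
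\[
\E\exp(\kappa S(\hat h))=\E\Big[2^{-n}\sum_e\exp(\kappa S_e(\hat h_e))\Big]\le M .
\]
By Jensen's inequality, $\kappa\,\E S(\hat h)\le\log M$, that is,
\begin{equation}\label{eq:test}
\|\hat h(X)\|^2\le3\Delta+\frac{256\beta^2\log M}{n}.
\end{equation}

Finally, $\|\bar m(X)-m(X)\|\le\tau$, so $\|T_\beta\tilde m_n(X)-m(X)\|\le\|\hat h(X)\|+\beta/n+\tau$. Square this and use \eqref{eq:train}, \eqref{eq:test}, $\tau\le\|Y\|$ and $\log M\ge1$.
\end{proof}

Under \eqref{eq:size} we have $L_nr_n\le n$ for large $n$, and then $\log M\le(d+2)(L_nr_n)^2\log(9n^3)$. Take $\beta=c\log n$ and $\tau_n=\|Y-T_{c\log n}Y\|$. For large $n$, Lemma~\ref{lem:risk} becomes
\begin{equation}\label{eq:main}
\|m_n(X)-m(X)\|^2\le C\Big(\inf_{g\in\Y(L_n,r_n)}\|g(X)-m(X)\|^2+\tau_n\|Y\|+\delta_n\Big),
\end{equation}
where $C$ depends only on $c$ and $d$. The Gaussian case follows at once.

\begin{theorem}\label{thm:gauss}
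Let $(X,Y)$ be Gaussian, possibly degenerate, let $c>0$, and assume \eqref{eq:size}. Then
\[
\E\int|m_n(x)-m(x)|^2\,\PX(\dd x)=O(\delta_n)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
The regression function of a Gaussian vector is affine, and so it belongs to $\Y(L_n,r_n)$. Indeed, the first hidden layer computes $\sigma(m(x))$ and $\sigma(-m(x))$, the later ones copy these two numbers, and the output is their difference. Thus the infimum in \eqref{eq:main} is zero. Moreover,
\[
\tau_n^2\le\E\big[Y^2\one\{|Y|>c\log n\}\big]\le n^{-2}\,\E\big[Y^2\exp(2|Y|/c)\big]=O(n^{-2}),
\]
so $\tau_n=O(\delta_n)$.
\end{proof}

\begin{remark}
For both architectures of Remark~\ref{rem:arch}, the rate is \eqref{eq:rate}. The bound displayed by \citet{ZH24} has $(\log n)^6$ in place of $(\log n)^5$. Any constants $c,c_1>0$ and $c_2\ge2$ are admissible here.
\end{remark}

\begin{proposition}\label{prop:fbm}
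Let $Z_t=B_t^H$ or, more generally, $Z_t=\int_0^tf(v)\,\dd B_v^H$. Let $X=(Z_{t_1},\dots,Z_{t_N})$ and $Y=Z_T$, and let $m_n$ be trained on $n$ independent paths. Under \eqref{eq:size}, its expected $L_2$ error is $O(\delta_n)$.
\end{proposition}

\begin{proof}
The vector $(X,Y)$ is Gaussian, so Theorem~\ref{thm:gauss} applies.
\end{proof}

\begin{remark}
Let $t_i=is/N$, let $V$ be continuous in probability, and let $\E W_T^2<\infty$. As $N\to\infty$, the discrete predictor converges in $L_2$ to $U=\E[W_T\mid V_v,\ 0\le v\le s]$. To see this, approximate $U$ in $L_2$ by $\psi(V_{v_1},\dots,V_{v_k})$ with $\psi$ bounded and continuous. Moving each $v_j$ to a nearest grid point changes this variable by $o(1)$ in $L_2$. The discrete predictor is the best approximation of $U$ by a function of $V_{t_1},\dots,V_{t_N}$, so it converges to $U$. Along nested grids, such as $N=2^k$, the martingale convergence theorem gives almost sure convergence as well.
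\end{remark}

\subsection{Prediction of processes driven by fractional Brownian motion}

Consider first the linear equation
\begin{equation}\label{eq:lin}
\dd A_t=(k(t)-a(t)A_t)\,\dd t+\gamma(t)\,\dd B_t^H,\qquad A_0=a_0\in\R,
\end{equation}
with bounded measurable deterministic coefficients. It includes the fOU process.

\begin{proposition}\label{prop:lin}
Let $X=(A_{t_1},\dots,A_{t_N})$ and $Y=A_T$, and let $m_n$ be trained on $n$ independent solutions of \eqref{eq:lin}. Under \eqref{eq:size}, its expected $L_2$ error is $O(\delta_n)$.
\end{proposition}

\begin{proof}
With $\Phi(t,v)=\exp(-\int_v^ta(u)\,\dd u)$, the solution is
\[
A_t=\Phi(t,0)a_0+\int_0^t\Phi(t,v)k(v)\,\dd v+\int_0^t\Phi(t,v)\gamma(v)\,\dd B_v^H .
\]
This process is Gaussian, so Theorem~\ref{thm:gauss} applies.
\end{proof}

For nonlinear equations the regression function need not be affine. No information about its form is required, provided that the hidden layers have room to carry the input.

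\begin{theorem}\label{thm:general}
Let $(X,Y)$ have any distribution on $\R^d\times\R$ with $\E Y^2<\infty$, and let $c>0$. Assume \eqref{eq:size}, $L_n\to\infty$, and $r_n\ge2d+3$ for large $n$. Then
\[
\lim_{n\to\infty}\E\int|m_n(x)-m(x)|^2\,\PX(\dd x)=0 .
\]
\end{theorem}

\begin{proof}
By dominated convergence, $\tau_n\to0$. It remains to show that the infimum in \eqref{eq:main} tends to zero.

The finite sums $g_k(x)=\sum_{j=1}^kz_j\,\sigma(a_j\cdot x+b_j)$ include the linear span of the bounded functions $\rho(a\cdot x+b)$, where $\rho(u)=\sigma(u)-\sigma(u-1)$. This span is dense in $L_2(\PX)$. Indeed, let $v$ be orthogonal to it, and let $\nu$ be the finite signed measure $v\,\dd\PX$. Since $\rho(t(a\cdot x-b))\to\one\{a\cdot x>b\}$ boundedly as $t\to\infty$, we get $\nu\{x:a\cdot x>b\}=0$ for all $a$ and $b$. So the image of $\nu$ under each map $x\mapsto a\cdot x$ is zero. Therefore the Fourier transform of $\nu$ vanishes, and $v=0$.

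Each such sum belongs to $\Y(L,r)$ once $L>k$ and $r\ge2d+3$. To see this, add zero terms so that $k=L-1$, put $g_0=0$, and let hidden layer $l$ hold the $2d+3$ numbers
\[
\sigma(\pm x^{(1)}),\ \dots,\ \sigma(\pm x^{(d)}),\qquad\sigma(\pm g_{l-1}(x)),\qquad\sigma(a_l\cdot x+b_l),
\]
where $x^{(j)}$ are the coordinates of $x$. Since $u=\sigma(u)-\sigma(-u)$, both $x$ and $g_l(x)$ are linear functions of this layer. Hence the next layer, or the output when $l=L-1$, can be computed from it. As $m\in L_2(\PX)$ and $L_n\to\infty$, the infimum tends to zero.
\end{proof}

For $H>1/2$ and $\lambda,\gamma,R_0>0$, the fCIR process considered by \citet{ZH24} is the solution of $\dd R_t=-\lambda R_t\,\dd t+\gamma\sqrt{|R_t|}\,\dd B_t^H$ given by
\begin{equation}\label{eq:cir}
R_t=\varphi(A_t),\qquad\dd A_t=-\tfrac\lambda2A_t\,\dd t+\dd B_t^H,\qquad A_0=\varphi^{-1}(R_0),
\end{equation}
where $\varphi(x)=\operatorname{sgn}(x)\gamma^2x^2/4$ (see \citealp{BK06}).

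\begin{proposition}\label{prop:cir}
Let $X=(R_{t_1},\dots,R_{t_N})$ and $Y=R_T$, and let $m_n$ be trained on $n$ independent copies of \eqref{eq:cir}. Assume \eqref{eq:size}, $L_n\to\infty$, and $r_n\ge2N+3$ for large $n$. Then the expected $L_2$ error of $m_n$ tends to zero. In particular, this holds for the estimators of Remark~\ref{rem:arch}.
\end{proposition}

\begin{proof}
Since $A_T$ is Gaussian, $\E R_T^2=\gamma^4\,\E A_T^4/16<\infty$. Apply Theorem~\ref{thm:general}.
\end{proof}

\begin{remark}
The same proof works for $\varphi(A_t)$ with any measurable $\varphi$ of polynomial growth. An example is $\gamma^2\max\{x,0\}^2/4$, for which the observations have atoms at zero. More generally, Theorem~\ref{thm:general} covers every pair of processes $V,W$ with $\E W_T^2<\infty$, including noisy observations.
\end{remark}

\section{Conclusions}
\label{sec:4}

The convergence results of \citet{ZH24} for the four families of processes all follow from inequality \eqref{eq:main}, which comes from counting rounded outputs. Its approximation term is zero for Gaussian processes, and it tends to zero for every square integrable target. Smoothness, hierarchical structure and bounded observations play no role. Like the original results, ours concern exact or approximate minimizers of the empirical risk, and they do not address whether a given training algorithm finds one.

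\appendix
\section{Counting rounded outputs}
\label{app}

We need only a crude form of the bound of \citet{W68}, and this form has a direct proof. All constant polynomials are given degree zero.

\begin{lemma}\label{lem:poly}
Let $p_1,\dots,p_k$ be real polynomials on $\R^q$ whose degrees sum to at most $D\in\mathbb N$. Then the vector $(\one\{p_j(\theta)>0\})_{j\le k}$ takes at most $(2D+1)^q$ values.
\end{lemma}

\begin{proof}
Choose one point for each value. After subtracting a sufficiently small positive constant from every $p_j$, we may assume that no $p_j$ vanishes at these points; their vectors do not change. Put
\[
P=\prod_{j=1}^kp_j^2,\qquad F(\theta)=P(\theta)-\eta\sum_{i=1}^q\theta_i^{2D+2},
\]
with $\eta>0$ so small that $F>0$ at all chosen points. Since $\deg P\le2D$, we have $F(\theta)\to-\infty$ as $|\theta|\to\infty$.

Let $e_j\in\{-1,1\}$ be the signs of the $p_j$ at a chosen point. On the closed set $\{e_jp_j\ge0\text{ for all }j\}$, the function $F$ attains a positive maximum. But $F\le0$ wherever some $p_j$ vanishes. So the maximum is attained in the open set $\{e_jp_j>0\text{ for all }j\}$, at a critical point of $F$. These open sets are disjoint, and we obtain a finite set $E$ of critical points, one for each value of the vector.

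On $E$ we have
\[
\theta_i^{2D+1}=\frac{\partial_iP(\theta)}{(2D+2)\eta},\qquad i=1,\dots,q,
\]
and the right-hand side has degree less than $2D+1$. Thus a monomial with some exponent above $2D$ agrees on $E$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $E$ with a linear combination of the $(2D+1)^q$ monomials whose exponents are all at most $2D$. Every real function on the finite set $E$ is the restriction of a polynomial, so $|E|=\dim\R^E\le(2D+1)^q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For $l<L$, let the pattern of layer $l$ be the $2nr$ bits that record which of its neurons have positive input at which points $x_i$. Let the pattern of layer $L$ be the $4n^2$ bits $\one\{y^\theta(x_i)>k\beta/n\}$, where $i\le2n$ and $-n\le k<n$. This last pattern determines all the values $Q(y^\theta(x_i))$.

Prescribe the patterns of the layers before $l$. At each $x_i$, every ReLU in those layers then acts as a prescribed one of the maps $u\mapsto u$ and $u\mapsto0$. Hence, for $\theta$ with these patterns, the bits of layer $l$ record the positivity of at most $4n^2r$ fixed polynomials in $\theta$, each of degree at most $l\le L$. By Lemma~\ref{lem:poly}, there are at most $(8n^2Lr+1)^q\le(9n^2Lr)^q$ possibilities for the pattern of layer $l$. Multiplying over $l=1,\dots,L$ gives the bound $M$.
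\end{proof}

\end{document}
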